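# The Price of Relaxed Model Adequacy: Sharp Tracking Exponents for Modifier Adaptation with Filter-based Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Modifier adaptation with filter-based constraints (KMAy) can hold a plant at its optimum with a model that is inadequate for standard modifier adaptation, because only the reduced Hessian of the model cost has to be positive definite. This paper determines what that relaxation costs when the optimum moves. The disturbances change by at most $\varepsilon$ per iteration near a regular optimum, and they can move it in every direction. With a convexified model, the distance to the optimal inputs is then $O(\varepsilon)$. We consider any model that meets the relaxed condition but whose Lagrangian has negative reduced curvature. We assume a generic nondegeneracy condition, at least two free degrees of freedom at the optimum, and a model problem that is localized or has a convex cost. The best worst-case distance that any causal choice of scalar KMAy gains can guarantee is shown to be $\Theta(\varepsilon^{2/3})$ with one active constraint and $\Theta(\varepsilon^{1/2})$ with two or more. The lower bounds hold even if the gains are chosen with exact knowledge of the plant, and constant gains attain them.

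**Keywords:** Real-time optimization, modifier adaptation, model adequacy, tracking error, lower bounds.

## 1. INTRODUCTION

The optimal operating point of a process moves with prices, feed quality and equipment wear. Real-time optimization (RTO) follows it by combining measurements with an imperfect model. Modifier adaptation (MA) corrects the values and gradients of the model at each iteration, so that its fixed points satisfy the Karush-Kuhn-Tucker (KKT) conditions of the plant (Marchetti et al., 2009). Its variant MAy applies the corrections to the outputs (Papasavvas et al., 2019). Both need an adequate model: the reduced Hessian of the modified Lagrangian must be positive definite at the plant optimum. Convex model approximations (MAc) enforce this, but they discard curvature information (François and Bonvin, 2013).

Papasavvas and François (2019) proposed an alternative, KMAy, which imposes the model constraints at both the computed optimum and the filtered input. For a small filter gain, adequacy then follows from positive definiteness of the reduced Hessian of the cost alone, which they call condition A. The journal version adds automatic gain selection (Papasavvas and François, 2020), and related schemes are developed by Papasavvas (2021). These adequacy results concern a plant at rest.

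For a moving optimum, the benchmark is an error proportional to the drift per iteration. It is attained by methods whose subproblems are strongly regular (Zavala and Anitescu, 2010; Tran-Dinh et al., 2012). The lower bounds of Madden et al. (2021) for first-order methods are also linear in the drift. The KMAy subproblem has nonunique multipliers, and the solutions of such problems are known to be able to vary like the square root of a perturbation (Gauvin and Janin, 1988; Bonnans and Shapiro, 2000). This does not settle the closed-loop behavior, because the gain can be reduced whenever a large step threatens.

This article shows how far gain selection can go. Suppose that the plant optimum is regular, that the disturbances can move it in every direction, and that the model problem is localized or has a convex cost. For a model that satisfies condition A but is strictly inadequate for MAy, the worst-case distance to the optimal inputs is as follows.

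| Scheme | Tracking error |
|---|---|
| MAc, small fixed gain (standard) | $O(\varepsilon)$ |
| KMAy, small fixed gain | $\Theta(\varepsilon^{1/2})$ |
| KMAy, best causal gain rule, one active constraint | $\Theta(\varepsilon^{2/3})$ |
| KMAy, best causal gain rule, two or more active constraints | $\Theta(\varepsilon^{1/2})$ |

The last two rows require at least two free degrees of freedom and a nondegeneracy condition that holds on an open dense set of Hessians. They apply to every such plant and model, and not only to selected examples. To our knowledge, no tracking bounds for KMAy were available before.

The proofs borrow three ideas: descent of an exact penalty function (Han, 1977), the reflection argument for problems with one quadratic constraint (see Moré, 1993), and the tangential-step strategy of balancing games (Spencer, 1977; Kohn and Serfaty, 2006).

Section 2 formulates the problem, and Section 3 contains the analysis. Examples are given in Section 4 and conclusions in Section 5.

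## 2. REAL-TIME OPTIMIZATION OF A DRIFTING PLANT

### 2.1 Optimization Problem

With inputs $u\in\mathbb R^{n_u}$ and disturbances $w\in\mathbb R^{n_w}$, the plant problem is
$$\min_u\ \Phi_p(u,w)\quad\text{s.t.}\quad G_p(u,w)\le 0. \tag{2.1}$$
Input bounds are counted among the constraints.

**Assumption 1.** (Plant properties). $\Phi_p$ and $G_p$ are $C^\infty$. For $w=0$, Problem (2.1) has a local minimizer $u^\star(0)$ satisfying the linear independence constraint qualification, strict complementarity and the second-order sufficient condition. The active constraints are numbered $1,\dots,m$, with $m\ge1$ and $n:=n_u-m\ge1$.

The minimizer and its multipliers extend to smooth functions $u^\star(w)$ and $\mu(w)$ on a closed ball $\mathcal W$ centered at $0$. This ball is taken small enough, independently of the drift speed and of the gains. The next assumption is needed only for the lower bounds.

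**Assumption 2.** (Disturbance properties). The Jacobian of $u^\star$ at $w=0$ has rank $n_u$.

It holds, for instance, if $w$ contains a linear price for each input and the limit of each active constraint.

### 2.2 Modifier Adaptation with Filter-based Constraints (KMAy)

At the current pair $(u,w)$, let $f(d)$ be the change in the modified model cost from $u$ to $u+d$. Let $g(d)$ be the modified constraints at $u+d$. We use only the matching conditions
$$f(0)=0,\quad \nabla f(0)=\nabla_u\Phi_p,\quad g(0)=G_p,\quad \nabla g(0)=\nabla_uG_p, \tag{2.2}$$
which hold with exact plant values and gradients. Let $\mathcal U$ be a compact convex set with $u^\star(0)$ in its interior.

> **KMAy.** Start from $w_0=0$ and $u_0=u^\star(0)$. At iteration $k$, modify the model at $(u_k,w_k)$, choose $K_k\in(0,1]$, and set $u_{k+1}=u_k+K_kd_k$, where
> $$d_k\in\arg\min_d\ f(d)\quad\text{s.t.}\quad g(d)\le0,\quad g(K_kd)\le0,\quad u_k+d\in\mathcal U. \tag{2.3}$$
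> If (2.3) is infeasible, set $d_k=0$.

This is Problem (3.2) of Papasavvas and François (2019), written in terms of the unfiltered step. A solution of (2.3) always means a global minimizer.

**Assumption 3.** (Model properties).

(a) $f$ and $g$ are $C^\infty$ in $(d,u,w)$.

(b) Condition A holds: at $(u^\star(0),0)$, the matrix $\nabla^2f(0)$ is positive definite on the null space of the active constraint gradients.

(c) Either the modified cost is convex on $\mathcal U$ for all $(u,w)$ near $(u^\star(0),0)$, or $\mathcal U$ is a sufficiently small ball around $u^\star(0)$.

Part (c) is needed because condition A says nothing about distant inputs.

### 2.3 Tracking Error and Model Curvature

**Definition 1.** An *$\varepsilon$-drift* is a sequence in $\mathcal W$ with $w_0=0$ and $|w_{k+1}-w_k|\le\varepsilon$. A *gain rule* $\mathcal K$ selects $K_k$, and one solution of (2.3), as an arbitrary function of $w_0,\dots,w_k$. It may depend on $\varepsilon$, on the model and on the plant. The tracking errors are
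$$E_{\mathcal K}(\varepsilon):=\sup_{\varepsilon\text{-drifts}}\ \limsup_{k\to\infty}|u_k-u^\star(w_k)|,\qquad E^\star(\varepsilon):=\inf_{\mathcal K}E_{\mathcal K}(\varepsilon).$$
We write $E_K$ for a rule with constant gain $K$ and any selection of solutions.

Multiplying the $i$-th active constraint of plant and model by $\mu_i(w)$ does not change the iterates. We therefore assume $\mu(w)=\mathbf 1$, the vector of ones. The other constraints play no role near the optimum, so from now on $G_p$ and $g$ denote the first $m$ components.

Let $J:=\nabla_uG_p(u,w)$, and let $N(u,w)$ be a smooth basis of its null space. By condition A, $N$ can be scaled so that $N^{\mathsf T}\nabla^2f(0)N=I$ at each $(u^\star(w),w)$. At these points, define
$$H:=N^{\mathsf T}\nabla^2_{uu}(\Phi_p+\mathbf 1^{\mathsf T}G_p)N\succ0,\qquad B_i:=N^{\mathsf T}\nabla^2g_i(0)N,$$
$$B:=\sum_iB_i,\qquad M(\theta):=I+\sum_i\theta_iB_i.$$
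Let $-\gamma$ be the smallest eigenvalue of $B$, with unit eigenvector $e$. Adequacy for MAy means $I+B\succ0$, that is, $\gamma<1$.

**Definition 2.** The model is *strictly inadequate for MAy* if $\gamma>1$ at $w=0$. It is *nondegenerate* if, at $w=0$, the eigenvalue $-\gamma$ is simple and $[B_1e\ \cdots\ B_me]$ has rank $\min\{m,n\}$.

Nondegeneracy is open and dense among tuples $(B_i)$ with $\gamma>1$. Indeed, simplicity is generic, and perturbations that preserve $B$ move the vectors $B_ie$ freely subject to their sum being $-\gamma e$. For $m=1$, the rank condition is automatic.

**Remark 1.** (Benchmark). Drop the constraint $g(Kd)\le0$ and use an adequate model, as MAc does. The iteration map is then smooth near $u^\star(w)$. Its Jacobian is similar to a block triangular matrix with diagonal blocks $(1-K)I$ and $I-K(I+B)^{-1}H$. For a small fixed $K$ it is a contraction in a suitable norm, so the tracking error is $O(\varepsilon)$.

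## 3. TRACKING LIMITS OF FILTER-BASED CONSTRAINTS

The letters $c,C$ denote positive constants that depend on the plant, the model and the domains, but not on $\varepsilon$, $k$ or the gains. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide such constants, and "small" means below such a constant. The constant $\bar K\in(0,1/2]$ is reduced finitely many times. We write $a_+:=\max\{a,0\}$, componentwise for vectors.

### 3.1 Analysis of One Iteration

Let $Y(u,w)$ be a smooth right inverse of $J$, and write $d=Nx+Yy$. Define the reduced gradient, the slack and the multiplier estimate by
$$h:=N^{\mathsf T}\nabla_u\Phi_p,\qquad s:=-G_p,\qquad \lambda:=-Y^{\mathsf T}\nabla_u\Phi_p.$$
By Assumption 1, $(h,s)$ are local coordinates for $u$, and $|h|+|s|\asymp|u-u^\star(w)|$.

The matrices $H$ and $B_i$ are evaluated at a reference value $\bar w$. We take $\bar w=w$ for upper bounds and $\bar w=0$ for lower bounds. Put
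$$\zeta:=|u-u^\star(\bar w)|+|w-\bar w|,\qquad z:=H^{-1}h,\qquad b_i(x):=\tfrac12x^{\mathsf T}B_ix.$$
Then $|h|+|s|+|\lambda-\mathbf 1|\lesssim\zeta$. By (2.2),
$$\begin{aligned}f(d)&=h^{\mathsf T}x-\lambda^{\mathsf T}y+R_0(d),\\ g_i(d)&=-s_i+y_i+R_i(d),\\ g_i^K(d):=g_i(Kd)/K&=-s_i/K+y_i+R_i(Kd)/K,\end{aligned}\tag{3.1}$$
where each $R_i$ vanishes at $0$ together with its gradient.

For small $d$ and $\zeta$, condition A gives $R_0(d)\ge c|d|^2-C|y|^2$. Hence
$$R_0(d)+\tfrac12|y|_1\ge c|d|^2\qquad\text{whenever }u+d\in\mathcal U. \tag{3.2}$$
For a small ball $\mathcal U$ this is immediate. For a convex cost, the left side is convex and vanishes at $0$, so the bound extends along rays with a smaller $c$.

A superscript $+$ denotes a value at $(u+Kd,w)$, that is, after the step and before the next drift. For small $K|d|$, Taylor expansion gives
$$\begin{aligned}s^+&=s-Ky+O(K^2|d|^2)=-g(Kd)+O(K^2|d|^2),\\ z^+&=z+Kx+O(K|y|+K\zeta|d|+K^2|d|^2).\end{aligned}\tag{3.3}$$

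**Lemma 1.** Let $K\le\bar K$, and let $\zeta$ and $|s|/K$ be small. Then (2.3) is feasible, and every solution satisfies
$$|d|^2+|y|\lesssim q:=|h|^2+|s|/K.$$

**Proof.** The point $x=0$, $y=-2(|s|/K)\mathbf 1$ is feasible, so a solution has $f(d)\le C|s|/K$. By (3.1), $y=g^K(d)+O(|s|/K+K|d|^2)$, with $g^K(d)\le0$. Since $\lambda_i\ge3/4$, it follows that
$$-\lambda^{\mathsf T}y\ge\tfrac34|y|_1-C(|s|/K+K|d|^2).$$
With (3.2), this yields $\tfrac14|y|_1+(c-CK)|d|^2\le|h||x|+C|s|/K$. Young's inequality completes the proof. □

The next lemma reduces (2.3) to the minimization of
$$F(x):=h^{\mathsf T}x+\tfrac12|x|^2+\sum_i\max\{b_i(x)-s_i,\ Kb_i(x)-s_i/K\}. \tag{3.4}$$

**Lemma 2.** Let $K\in(0,1]$, let $\rho$ be small, and suppose $\zeta\le\rho$ and $|s|/K\le\rho^2$.

(1) For $|x|\le\rho$, the equations $\max\{g_i(d),g_i^K(d)\}=0$, $i=1,\dots,m$, have a unique small solution $y(x)$, and $|y(x)|\lesssim\rho^2$. Along $d(x):=Nx+Yy(x)$, the functions
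$$R_0(d)-\tfrac12|x|^2,\qquad R_i(d)-b_i(x),\qquad R_i(Kd)/K-Kb_i(x)$$
have size $O(\rho^3)$ and Lipschitz constant $O(\rho^2)$. Moreover, $P(x):=f(d(x))=F(x)+O(\rho^3)$.

(2) If $d$ is a small solution of (2.3) with $|x|\le\rho$, then $y=y(x)$, and $x$ minimizes $P$ on this ball. Furthermore,
$$h+M(\hat\theta)x=O(\rho^2) \tag{3.5}$$
for some $\hat\theta\in[K,1]^m$, with $\hat\theta_i=K$ whenever $g_i(d)<0$.

(3) If $F(\bar x)\le F(0)-c\rho^2$ for some $|\bar x|\le\rho$, then every solution has $|d|\gtrsim\rho$.

**Proof.** (1) The equations read
$$y_i=\min\{s_i-R_i(d),\ s_i/K-R_i(Kd)/K\}.$$
The right side has local Lipschitz constant $O(|d|)$ in $d$. The contraction principle gives $y(x)$, with size $O(\rho^2)$ and Lipschitz constant $O(\rho)$.

Each listed function vanishes at $d=0$. Its $x$-gradient is $O(\zeta|x|+|y|+|d|^2)=O(\rho^2)$, and its $y$-gradient is $O(\rho)$. This proves the bounds. Substituting $y(x)$ into (3.1) gives the formula for $P$.

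(2) The direction $-Y\mathbf 1$ verifies the Mangasarian-Fromovitz qualification at $d$. So there are KKT multipliers $\pi,\pi'\ge0$ for $g$ and $g^K$. Stationarity in $y$ gives $\pi+\pi'=\mathbf 1+O(\zeta+|d|)$. At least one constraint of each pair is therefore active, and $y=y(x)$. All the points $d(x')$ are feasible, so $x$ minimizes $P$. Stationarity in $x$ gives (3.5), with $\hat\theta_i=(\pi_i+K\pi_i')/(\pi_i+\pi_i')$.

(3) We may assume that (2) applies, since otherwise $|d|\gtrsim\rho$ already. Then $F(x)\le F(0)-c\rho^2+O(\rho^3)$, whereas $|F(x)-F(0)|\lesssim\rho|x|$. □

Assumption 2 says that $w\mapsto(z,s)$ is a submersion at the nominal point. This gives the following *steering property* when $\bar w=0$ and $\zeta,\varepsilon$ are small. There is $c_1>0$ such that one drift step can change $z$ by any vector of length at most $c_1\varepsilon$, and simultaneously change each $s_i$ by any amount in $[-c_1\varepsilon,c_1\varepsilon]$.

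The next lemma supplies the starting point for all the lower bounds.

**Lemma 3.** Let $\eta$ and $\varepsilon$ be small, let $\varepsilon\le E\le\eta\sqrt\varepsilon$, and suppose $E_{\mathcal K}(\varepsilon)<E$. There is a finite drift $w_0,\dots,w_j$ with $|w_j|\lesssim E$ and $|s_j^+|\lesssim E^2$, all of whose continuations satisfy
$$|u_k-u^\star(w_k)|\le E,\quad |u_{k+1}-u^\star(w_k)|\le E,\quad K_k|d_k|\le2E\qquad(k\ge j). \tag{3.6}$$
The implied constants do not depend on $\eta$.

**Proof.** If every finite drift had a continuation with a later error above $E$, concatenation would give $E_{\mathcal K}(\varepsilon)\ge E$. So the first bound in (3.6) holds on all continuations of some finite drift. The choice $w_{k+1}=w_k$ is admissible and does not affect $u_{k+1}$. This gives the second bound, and the third follows. Continue this drift until $w=0$. From now on, $|h|+|s|\lesssim E$.

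First raise every $s_i$ by $c_1\varepsilon$ at each drift step. If (2.3) is infeasible, then $s^+=s$. Otherwise $s_i^+\ge-CE^2\ge-c_1\varepsilon$ by (3.3). Thus $s\ge0$ after $O(E/\varepsilon)$ iterations.

When $s\ge0$, we claim that
$$\mathbf 1^{\mathsf T}s^+\le\mathbf 1^{\mathsf T}s+CE^2. \tag{3.7}$$
Put $S:=-\lambda^{\mathsf T}y$. By (3.3), $\mathbf 1^{\mathsf T}(s^+-s)=KS+O(E^2)$, so we may assume $S>0$. It suffices to show $S\lesssim|d|(|h|+|s|)$.

Since $d=0$ is feasible, $S\le|h||x|-R_0(d)$. For a convex cost, $R_0\ge0$ and we are done. For a small ball $\mathcal U$, the constraint $g(d)\le0$ gives $|y_+|\lesssim|s|+|d|^2$, and hence $|y|\lesssim S+|s|+|d|^2$. The bound $R_0\ge c|d|^2-C|y|^2$ then yields
$$S\le|h||x|-c|d|^2+C|d|(S+|s|+|d|^2).$$
As $|d|$ is small, the claim follows.

Now steer to $s_{k+1}=(s_k^+-c_1\varepsilon\mathbf 1)_+$ at each step. By (3.7), either $s_{k+1}=0$ or the total slack decreases by at least $c_1\varepsilon/2$. After $O(E/\varepsilon)$ iterations we reach an index $j$ with $s_j=0$ and $|w_j|\lesssim E$. There, (3.7) and $s_i^+\ge-CE^2$ give $|s_j^+|\lesssim E^2$. □

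### 3.2 Fixed Gains

**Theorem 1.** (Tracking with a fixed gain). Let Assumptions 1 and 3 hold. Fix $K\le\bar K$, and let $\varepsilon$ be small enough, depending on $K$. With the matrices $M(\theta)$ taken at $w=0$:

(i) $E_K(\varepsilon)\lesssim\sqrt{\varepsilon/K}$.

(ii) If $M(\theta)\succ0$ for all $\theta\in\{0,1\}^m$, then $E_K(\varepsilon)\lesssim\varepsilon/K^2$.

(iii) If Assumption 2 holds and $M(\theta)$ has a negative eigenvalue for some $\theta\in\{0,1\}^m$, then $E_K(\varepsilon)\gtrsim\sqrt{K\varepsilon}$. This includes every model that is strictly inadequate for MAy.

**Proof.** (i) Let $\nu:=|(-s)_+|_1$ and
$$V:=\Phi_p(u,w)-\Phi_p(u^\star(w),w)+2\nu.$$
Then $V-|s|_1$ is the increase of the plant Lagrangian from $u^\star(w)$ to $u$. Assumption 1 therefore gives $V\asymp|h|^2+|s|$.

Apply Lemmas 1 and 2 with $\rho^2=CV/K$. For a small constant $c'$,
$$F(-c'h)\le-c|h|^2-|s_+|_1+\nu/K.$$
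Since $P(x)\le P(-c'h)$,
$$\nabla_u\Phi_p^{\mathsf T}d=P(x)-R_0(d)\le-c|h|^2-|s_+|_1+\nu/K-\tfrac12|x|^2+O(\rho^3).$$
Also $\nu^+\lesssim K^2|d|^2$ by (3.3). Hence
$$V^+-V\le-cK|h|^2-K|s_+|_1-\nu-(K/2-CK^2)|x|^2+O(\rho^3).$$
This gives $V^+\le(1-cK)V$ when $V$ is small enough, depending on $K$. A drift step adds $O(\varepsilon)$ to $V$. Induction from $V_0=0$ yields $V_k\lesssim\varepsilon/K$ for all $k$, which proves (i).

(ii) By convexity and continuity, $M(\theta)\succeq cI$ for all $\theta\in[0,1]^m$ and $w\in\mathcal W$. The proof of (i) gives $q\lesssim\varepsilon/K^2$. By (3.3) and (3.5),
$$z^+=(I-KM(\hat\theta)^{-1}H)z+O(\varepsilon/K).$$
In the norm $|z|_H:=(z^{\mathsf T}Hz)^{1/2}$, this matrix contracts by a factor $1-cK$. A drift step changes $|z|_H$ by $O(\varepsilon)$. Thus $|z_k|\lesssim\varepsilon/K^2$, while $|s_k|\lesssim\varepsilon/K$.

(iii) Suppose $E_K(\varepsilon)<E:=\eta\sqrt{K\varepsilon}$. After the drift of Lemma 3, steer to $s_i=\delta(2\theta_i-1)$, where $\delta:=c_1\varepsilon/2$. Put $\sigma:=\delta/K$ and $\theta_i':=\max\{\theta_i,K\}$. For $|x|\le c\sqrt\sigma$,
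$$F(x)=F(0)+h^{\mathsf T}x+\tfrac12x^{\mathsf T}M(\theta')x.$$
For small $\bar K$, the matrix $M(\theta')$ has an eigenvalue below $-c$. Take $\bar x$ of length $c\sqrt\sigma$ along its eigenvector, with $h^{\mathsf T}\bar x\le0$. Lemma 2(3), with $\rho=C\sqrt\sigma$, gives $K|d|\gtrsim\sqrt{K\varepsilon}$. For small $\eta$, this contradicts (3.6). □

### 3.3 One Active Constraint

The steps in Theorem 1(iii) shrink with $K$, which suggests letting the gain depend on $\varepsilon$. With one active constraint, this improves the exponent. Write $x=x_1e+x_\perp$ with $x_\perp\perp e$, and similarly for other vectors.

**Lemma 4.** Let $m=1$, and let the model be nondegenerate and strictly inadequate for MAy. Let $\bar w=w$ and $K\le\bar K$, and let $\zeta$ and $q$ be small. Then every solution of (2.3) satisfies $g(Kd)=0$. Moreover, for some $\vartheta\in[0,1/\gamma]$,
$$r:=h+(I+\vartheta B)x=O\big(|s|/K+|h|^{3/2}\big). \tag{3.8}$$

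**Proof.** Take $\bar K<1/\gamma$ on $\mathcal W$, and apply Lemmas 1 and 2 with $\rho=C\sqrt q$. If $g(Kd)<0$, then $d$ is a local minimizer of $f$ subject to $g(d)\le0$ alone. The reduced Hessian of that problem is $I+B+O(\rho)$, which has a negative eigenvalue. This contradiction shows that $g(Kd)=0$.

If $\hat\theta\le1/\gamma$, then (3.8) follows from (3.5). Suppose instead that $\Delta:=\hat\theta-1/\gamma>0$. Then both constraints are active, and subtracting them gives $|s|/K\lesssim|d|^2\lesssim|x|^2+q^2$. By (3.5), also $|h|^2\lesssim|x|^2+q^2$. Thus $q\asymp|x|^2$, and we may assume $x\ne0$.

Take any $v$ with $|v|\le2$ and $v^{\mathsf T}Bv\le-1/2$. Set
$$x':=x+\alpha v,\qquad \alpha:=-2\,v^{\mathsf T}Bx/v^{\mathsf T}Bv.$$
Then $b_1(x')=b_1(x)$ and $|x'|\lesssim|x|$. Consequently,
$$F(x')-F(x)=\alpha v^{\mathsf T}(h+M(\hat\theta)x)+\tfrac12\alpha^2v^{\mathsf T}M(\hat\theta)v.$$
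The inequality $P(x')\ge P(x)$ and (3.5) imply
$$-(v^{\mathsf T}Bx)^2\,v^{\mathsf T}M(\hat\theta)v\le C|x|^3.$$

Since $M(\hat\theta)e=-\gamma\Delta e$, the choice $v=e$ gives $\Delta x_1^2\lesssim|x|^3$. Next take $v=e\pm c\sqrt\Delta\,v_\perp$, where $v_\perp$ is the unit vector along $(Bx)_\perp$, or zero if that vector vanishes. For small $c$ and a suitable sign, $v^{\mathsf T}M(\hat\theta)v\le-\gamma\Delta/2$ and $|v^{\mathsf T}Bx|\gtrsim\sqrt\Delta|Bx|$. This gives $\Delta|Bx|\lesssim|x|^{3/2}$.

If $|x_1|\ge|x|/2$, the first estimate yields $\Delta|Bx|\lesssim q$. Otherwise, the second yields $h+(I+B/\gamma)x=O(|x|^{3/2})$. The matrix $I+B/\gamma$ is positive definite on $e^\perp$, so $|x|\lesssim|h|$ and $\Delta|Bx|\lesssim|h|^{3/2}$. In both cases (3.8) holds with $\vartheta=1/\gamma$. □

**Theorem 2.** (Upper bound with one active constraint). Let Assumptions 1 and 3 hold with $m=1$, and let the model be nondegenerate and strictly inadequate for MAy. For small $\varepsilon$, the constant gain $K=\varepsilon^{1/3}$ gives $E_K(\varepsilon)\lesssim\varepsilon^{2/3}$.

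**Proof.** Put $R:=L\varepsilon^{2/3}$. Let $D(z)$ be the distance, in the norm $|\cdot|_H$, from $z$ to the segment $[-Re,Re]$. We prove by induction that
$$|s|\le C_2\varepsilon,\qquad D(z)\le C_3R.$$
The constants $C_2$, $L$, $C_3$ are chosen in this order, and then $\varepsilon$ is taken small. The implied constants do not depend on $L$ or $C_3$.

The hypothesis gives $|h|\le\varepsilon^{1/2}$ and $q\lesssim\varepsilon^{2/3}$. By Lemmas 1 and 4 and (3.3),
$$|s^+|\lesssim\varepsilon^{4/3},\qquad z^+=z+Kx+O(\varepsilon),\qquad K|x|+|r|\lesssim\varepsilon^{2/3}.$$
The bound on $s$ is thus preserved if $C_2$ exceeds the Lipschitz constant of $s$ in $w$. Choose $L\ge1$ so that $K|x|\le R/2$ and $|r|\le R\,e^{\mathsf T}He/4$. We split the step into its two components.

*Step along $e$.* Let $\ell:=e^{\mathsf T}h/e^{\mathsf T}He$ and $\omega:=(|\ell|-R)_+$. Then
$$D(z)^2=|z-\ell e|_H^2+\omega^2|e|_H^2.$$
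Passing to $z':=z+Kx_1e$ replaces $\ell$ by $\ell':=\ell+Kx_1$ and leaves the first term unchanged.

If $|\ell|<R/2$, then $|\ell'|\le R$. If $|\ell|\ge R/2$, then $|e^{\mathsf T}h|\ge2|r|$, and we use
$$(1-\vartheta\gamma)x_1=e^{\mathsf T}r-e^{\mathsf T}h,\qquad0\le1-\vartheta\gamma\le1.$$
This shows that $x_1$ has the sign opposite to $\ell$ and that $|x_1|\gtrsim|\ell|$. Since $K|x_1|\le|\ell|$, we get $|\ell'|\le(1-cK)|\ell|$. In both cases,
$$D(z')^2\le D(z)^2-cK\omega^2.$$

*Step across $e$.* By (3.8), $x_\perp=-\Gamma(h_\perp-r_\perp)$, where $\Gamma$ is the inverse of $I+\vartheta B$ on $e^\perp$. Simplicity of $-\gamma$ gives $cI\preceq\Gamma\preceq CI$. If $\bar z$ is the point of the segment nearest to $z'$, then $H(z'-\bar z)=h+O(R)$. Expanding $|z'+Kx_\perp-\bar z|_H^2$ gives
$$D(z+Kx)^2\le D(z')^2-cK|h_\perp|^2+CKR^2.$$

Since $D(z)^2\lesssim|h|^2\lesssim\omega^2+|h_\perp|^2+R^2$, the two steps together give
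$$D(z+Kx)^2\le(1-cK)D(z)^2+CKR^2.$$
The remainder in $z^+$ and the drift, including the changes of $H$ and $e$, add $O(\varepsilon)$ to $D$. As $\varepsilon\le KR$, Young's inequality yields $D_{k+1}^2\le(1-cK)D_k^2+CKR^2$ with new constants. Taking $C_3^2\ge C/c$ closes the induction. Hence $|h_k|+|s_k|$ is at most a constant times $\varepsilon^{2/3}$ for all $k$. □

### 3.4 Lower Bounds for Every Gain Rule

The lower bounds rest on one fact: the slack determines the line along which KMAy moves, while the gain only determines how far it moves.

Let the model be nondegenerate and strictly inadequate for MAy, and take $\bar w=0$. For $t\in\mathbb R^m$ near $\mathbf 1$, let $-\gamma(t)$ be the smallest eigenvalue of $\sum_it_iB_i$. Let $e(t)$ be its smooth unit eigenvector, with $e(\mathbf 1)=e$. Define
$$\theta(t):=t/\gamma(t),\qquad\beta_i(t):=-b_i(e(t)).$$
On a small neighborhood of $\mathbf 1$, the following properties hold uniformly:

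- $\theta(t)$ lies in a compact subset of $(0,1)^m$.
- $M(\theta(t))$ is positive semidefinite, and its kernel is spanned by $e(t)$.
- The matrix $Q$ with rows $(B_ie(t))^{\mathsf T}$ has full rank.
- $e(t)^{\mathsf T}(I+B)e(t)\le-c$.

**Lemma 5.** Let $t$ lie in this neighborhood, and let $s=\delta\beta(t)$ with $\delta>0$. Suppose that $\sigma:=\delta/K$ is small and $\zeta\le\sqrt\sigma$. Then (2.3) is feasible, and every solution satisfies:

(1) $|d|\gtrsim\sqrt\sigma$, for any $K\in(0,1]$;

(2) $x=\pm\sqrt\sigma\,e(t)+O(\zeta+\sigma)$ and $|y|\lesssim\sigma$, if $K\le\bar K$.

**Proof.** Use Lemma 2 with $\rho=C\sqrt\sigma$; its first part gives feasibility. Put $\tau_i(x):=\sigma\beta_i(t)+b_i(x)$. Up to an additive constant,
$$F(x)=h^{\mathsf T}x+\tfrac12|x|^2+\sum_i\max\{\tau_i(x),K\tau_i(x)\},$$
and $\tau$ vanishes at $\bar x=\pm\sqrt\sigma\,e(t)$.

(1) With the sign chosen so that $h^{\mathsf T}\bar x\le0$,
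$$F(0)-F(\bar x)\ge\sigma\Big(\sum_i\beta_i(t)-\tfrac12\Big)=-\tfrac\sigma2\,e(t)^{\mathsf T}(I+B)e(t)\ge c\sigma.$$
Lemma 2(3) applies.

(2) Lemma 1 gives $|d|^2+|y|\lesssim\sigma$. Write $\theta=\theta(t)$ and $M=M(\theta)$, and take $\bar K\le\min_i\theta_i/2$. Define
$$\pi_i:=\lambda_i\frac{\theta_i-K}{1-K},\qquad\pi_i':=\lambda_i\frac{1-\theta_i}{1-K},\qquad\tilde\tau(x):=\frac{g(d(x))-g^K(d(x))}{1-K}.$$
Then $\pi_i+\pi_i'=\lambda_i$ and $\pi_i+K\pi_i'=\lambda_i\theta_i$. Add and subtract $\pi^{\mathsf T}g+\pi'^{\mathsf T}g^K$ in $P$. The terms linear in $y$ cancel, and $\max\{g_i,g_i^K\}=0$ gives
$$P(x)=\text{const}+h^{\mathsf T}x+\tfrac12x^{\mathsf T}Mx+r_0(x)+\sum_i\lambda_i\max\{(1-\theta_i)\tilde\tau_i,\ (K-\theta_i)\tilde\tau_i\}. \tag{3.9}$$
The last sum is $\asymp|\tilde\tau(x)|$. By Lemma 2(1), both $r_0$ and $\tilde\tau-\tau$ have size $O(\sigma^{3/2})$ and Lipschitz constant $O(\sigma)$.

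Let $x$ belong to a solution, and now choose the sign of $\bar x$ so that $\bar x^{\mathsf T}x\ge0$. For any $v$,
$$\tau(\bar x+v)=\pm\sqrt\sigma\,Qv+b(v). \tag{3.10}$$
We select a comparison point $\hat x$.

- If $m\le n$, then $Q$ has a bounded right inverse $Q^\dagger$. The map $v\mapsto v\mp\sigma^{-1/2}Q^\dagger\tilde\tau(\bar x+v)$ is a contraction of a ball of radius $C\sigma$ in the range of $Q^\dagger$. Its fixed point gives $\hat x=\bar x+O(\sigma)$ with $\tilde\tau(\hat x)=0$.
- If $m>n$, take $\hat x=\bar x$.

In both cases $\hat x^{\mathsf T}M\hat x\lesssim\sigma^2$. From $P(x)\le P(\hat x)$ and (3.9),
$$x^{\mathsf T}Mx+|\tau(x)-\tau(\hat x)|\lesssim\Omega:=|\tilde\tau(\hat x)|+\sigma^2+(\zeta+\sigma)|x-\hat x|. \tag{3.11}$$
The components of $x$ and $\hat x$ orthogonal to $e(t)$ therefore have squared length $O(\Omega)$. The identity
$$|x|^2=x^{\mathsf T}Mx-2\theta^{\mathsf T}\tau(x)+\sigma$$
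gives $\big||x|^2-|\hat x|^2\big|\lesssim\Omega$. The components along $e(t)$ have the same sign, so their squared difference is at most the absolute difference of their squares. Hence $|x-\hat x|^2\lesssim\Omega$, and Young's inequality yields
$$|x-\hat x|^2\lesssim\Omega\lesssim|\tilde\tau(\hat x)|+(\zeta+\sigma)^2.$$
For $m\le n$, this is the claim. For $m>n$, the matrix $Q$ is injective, so (3.10) and (3.11) give
$$\sqrt\sigma\,|x-\bar x|\lesssim\Omega\lesssim\sigma^{3/2}+\zeta^2\le\sqrt\sigma(\sigma+\zeta).\qquad\square$$

**Theorem 3.** (Optimal tracking exponents). Let Assumptions 1–3 hold with $n\ge2$, and let the model be nondegenerate and strictly inadequate for MAy. Then, as $\varepsilon\to0$,
$$E^\star(\varepsilon)\asymp\begin{cases}\varepsilon^{2/3},&m=1,\\ \varepsilon^{1/2},&m\ge2.\end{cases}$$

**Proof.** The upper bounds are Theorems 2 and 1(i). For the lower bounds, let $\eta$ be a small constant, on which no implied constant depends. Put
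$$\delta:=\eta\varepsilon,\qquad E:=\begin{cases}\eta\,\varepsilon^{2/3},&m=1,\\ \eta\,\varepsilon^{1/2},&m\ge2.\end{cases}$$
Then $E^2\le\eta\delta$, and $E\ge\varepsilon$ for small $\varepsilon$. Suppose that some rule has $E_{\mathcal K}(\varepsilon)<E$, and start from the drift of Lemma 3. By (3.6), there is $Z=CE$ such that $|z|\le Z$ and $|z^+|+c_1\varepsilon\le Z$ on every continuation. We construct a continuation along which a potential grows beyond its maximum on this ball.

*The potential.* We choose a unit vector $a\perp e$ and $\chi\in[0,1]$, and set
$$\Psi(z):=a^{\mathsf T}z+\frac{\chi}{2Z}(e^{\mathsf T}z)^2.$$
They are chosen so that each $|z|\le Z$ admits $t(z)$ near $\mathbf 1$ with
$$\nabla\Psi(z)^{\mathsf T}e(t(z))=0. \tag{3.12}$$
For $m=1$, take any unit $a\perp e$, which exists because $n\ge2$, together with $\chi=0$ and $t(z)=1$.

For $m\ge2$, the rank condition provides an index $i$ such that $B_ie$ is not parallel to $e$. Differentiating the eigenvalue equation shows that $\partial e(t)/\partial t_i\ne0$ at $t=\mathbf 1$. Let $a$ be the direction of this derivative. The slope $a^{\mathsf T}e(t)/e^{\mathsf T}e(t)$ then covers an interval $[-\chi,\chi]$, for some constant $\chi>0$. To obtain (3.12), choose $t(z)$ with slope $-\chi\,e^{\mathsf T}z/Z$.

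*The drift.* Whenever $|s_k^+|\lesssim\delta$, the steering property lets us choose $w_{k+1}$ so that
$$z_{k+1}=z_k^++c_1\varepsilon a,\qquad s_{k+1}=\delta\beta(t(z_{k+1})). \tag{3.13}$$
By Lemma 3, this is possible at $k=j$. We repeat it for $T:=\lceil8Z/(c_1\varepsilon)\rceil+2$ iterations, during which $\zeta\lesssim E$.

*The response of KMAy.* Consider a state given by (3.13). We claim that, whatever gain the rule selects, there is $\kappa$ with $0\le\kappa\lesssim E$ and
$$z^+=z\pm\kappa\,e(t(z))+O(\kappa^2E/\delta+\delta),\qquad|s^+|\lesssim\delta. \tag{3.14}$$

If $\sigma=\delta/K$ exceeds the smallness threshold of Lemma 5, then $K\lesssim\delta$. Since $\mathcal U$ is bounded, $K|d|\lesssim\delta$, and (3.14) holds with $\kappa=0$.

Otherwise Lemma 5 applies, because $\zeta\le C\sqrt{\eta\delta}\le\sqrt\sigma$. Put $\kappa:=K\sqrt\sigma=\sqrt{K\delta}$. Lemma 5(1) and (3.6) give $\kappa\lesssim E$. Hence $K=\kappa^2/\delta\lesssim\eta$, so $K\le\bar K$. Lemma 5(2) and (3.3) now give
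$$z^+=z\pm\kappa\,e(t(z))+O(KE+\delta),\qquad|s^+|\lesssim\delta,$$
which is (3.14). In particular, (3.13) can be repeated.

*Growth of the potential.* By (3.12), the step $\pm\kappa\,e(t(z))$ is tangent to a level set of $\Psi$. For either sign, it increases $\Psi$ by exactly $\chi\kappa^2(e^{\mathsf T}e(t(z)))^2/(2Z)$. The gradient of $\Psi$ is bounded on balls of radius $O(E)$, so
$$\Psi(z^+)-\Psi(z)\ge c\chi\frac{\kappa^2}{E}-C\frac{\kappa^2E}{\delta}-C\delta.$$
For $m=1$, we have $\kappa^2E/\delta\lesssim E^3/\delta=\eta^2\varepsilon$. For $m\ge2$, we have $\kappa^2E/\delta=\eta\kappa^2/E$, which the first term absorbs when $\eta$ is small. In both cases, KMAy decreases $\Psi$ by at most $C\eta\varepsilon$.

The drift (3.13) then increases $\Psi$ by exactly $c_1\varepsilon$. For small $\eta$, each iteration thus adds at least $c_1\varepsilon/2$, and the total increase exceeds $4Z$. This contradicts $|\Psi|\le2Z$ on the ball $|z|\le Z$. □

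**Remark 2.** With one active constraint, KMAy oscillates along a fixed line. A small gain damps this oscillation, at the price of a lag across the line. With two or more active constraints, the ratios of the slacks rotate the line, and the oscillations themselves can be made to carry the inputs away from the optimum.

## 4. ILLUSTRATIVE EXAMPLES

Let $u=(\xi,\upsilon)\in\mathbb R^n\times\mathbb R^m$ and $w=(w',w'')$. Consider the plant
$$\min\ \tfrac12|\xi|^2+w'^{\mathsf T}\xi+\mathbf 1^{\mathsf T}\upsilon\quad\text{s.t.}\quad-\upsilon_i-w_i''\le0,\quad i=1,\dots,m. \tag{4.1}$$
The model has the same cost, and adds $\tfrac12\xi^{\mathsf T}B_i\xi$ to the $i$-th constraint. Assumptions 1–3 hold, with $u^\star(w)=-w$ and $H=I$. Here $P=F$ exactly. Linearizing the modified constraints recovers the plant, so MAc with unit gain has a tracking error of at most $\varepsilon$.

### 4.1 One Concave Constraint

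Take $n=2$ and $B_1=\operatorname{diag}(-2,0)$. For $s>0$ and $K<1/2$, minimizing (3.4) gives
$$x_2=-h_2,\qquad|x_1|=\max\big\{\sqrt{s/K},\ |h_1|/(1-2K)\big\},$$
with $x_1$ opposite in sign to $h_1$.

Let $w_2'$ and $w''$ both increase by $\varepsilon_1:=\varepsilon/\sqrt2$ per iteration. For $K\le2/5$, and as long as the domain limits are not reached, substitution verifies the period-two motion
$$s_k=\frac{\varepsilon_1}{1+K},\qquad h_{1,k}=\frac{(-1)^k}{2}\sqrt{\frac{K\varepsilon_1}{1+K}},\qquad h_{2,k}=\frac{\varepsilon_1}{K}.$$
The oscillation and the lag balance at $K\asymp\varepsilon^{1/3}$, where both have order $\varepsilon^{2/3}$. By Theorem 3, no gain rule guarantees a better order.

### 4.2 Two Concave Constraints

Take $n=m=2$ and
$$B_{1,2}=-\begin{bmatrix}1&\pm1/2\\ \pm1/2&1/4\end{bmatrix}.$$
Then $B=-\operatorname{diag}(2,1/2)$, so $\gamma=2$ and $e=(1,0)^{\mathsf T}$. The vectors $B_{1,2}e=-(1,\pm1/2)^{\mathsf T}$ are independent. Theorem 3 gives $E^\star(\varepsilon)\asymp\sqrt\varepsilon$, and the same holds for all nearby matrices $B_1,B_2$.

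### 4.3 A Perfect Model

Take $n=1$, $m=2$, $B_1=-2$ and $B_2=2$, and include the quadratic terms in the plant as well. There is then no mismatch, and $H=I+B=1$. MAy with gain $K$ moves toward the exact optimum and has error $O(\varepsilon/K)$. However, $M(1,0)=-1$. By Theorem 1, KMAy with any sufficiently small fixed gain has error $\Theta(\sqrt\varepsilon)$. Here the loss comes from the additional constraints alone.

## 5. CONCLUSIONS

Filter-based constraints make the plant optimum a fixed point for models that MAy cannot use, but they do not restore linear tracking. Under Assumptions 1–3, consider any nondegenerate, strictly inadequate model with at least two free degrees of freedom. The optimal tracking exponent is $2/3$ with one active constraint and $1/2$ with several. Constant gains attain both exponents, so adaptive gain selection cannot improve them when the drift speed is known.

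The bounds concern the distance to the optimal inputs. For a small fixed gain, the proof of Theorem 1 shows that the cost loss and the constraint violation remain $O(\varepsilon/K)$. Theorem 3 does not cover $n=1$, the borderline case $\gamma=1$, degenerate models, or rules that see future disturbances. Within its scope, a better order requires a change to the model-based problem itself, such as convexification.
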